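# The Marino–Xu iteration below the mean of the two lowest eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a nonexpansive mapping with a fixed point on a real Hilbert space, $f$ a contraction with coefficient $\alpha$, and $A$ a bounded, self-adjoint, strongly positive operator with lowest min–max values $\lambda_1\le\lambda_2$. For $\gamma\alpha<\lambda_1$, the iteration $x_{n+1}=(I-\alpha_nA)Tx_n+\alpha_n\gamma f(x_n)$ is known to solve the variational inequality for $A-\gamma f$ on $\operatorname{Fix}(T)$. We treat the range $\gamma\alpha<(\lambda_1+\lambda_2)/2$, where this inequality need not be monotone. Suppose that $T$ is averaged or that $A+\gamma f$ is strongly monotone. Under the usual conditions on $\{\alpha_n\}$, every bounded sequence of iterates is then relatively compact and clusters only at solutions. It converges strongly if the solution set contains no arc. The constant $(\lambda_1+\lambda_2)/2$ is sharp in the second case, and also in the first if $\alpha$ is replaced by a one-sided coefficient. The proof constructs a potential for the problem, although $f$ is not assumed to be a gradient.

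*Keywords:* Nonexpansive mapping; Iterative method; Nonmonotone variational inequality; Lyapunov function; Area contraction

## 1. Introduction

Viscosity and steepest descent methods select a fixed point of a nonexpansive mapping by means of a variational inequality; see [7,8,13,14,15]. Let $H$ be a real Hilbert space with $\dim H\ge2$, and let $T:H\to H$ be nonexpansive with $C=\operatorname{Fix}(T)\ne\emptyset$. Let $f$ be a contraction on $H$ with coefficient $\alpha$, let $\gamma>0$, and let $A$ be a bounded, self-adjoint, strongly positive operator. Marino and Xu [7] introduced the iteration

$$x_{n+1}=(I-\alpha_nA)Tx_n+\alpha_n\gamma f(x_n),\qquad n\ge0,\tag{1}$$

for the problem of finding $p\in C$ such that

$$\langle (A-\gamma f)p,\,x-p\rangle\ge0,\qquad x\in C.\tag{2}$$

The two lowest min–max values of $A$ are

$$\lambda_k=\inf_{\dim Y=k}\ \max_{x\in Y,\ \|x\|=1}\langle Ax,x\rangle,\qquad k=1,2.$$

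For a matrix these are the two smallest eigenvalues. The theorem of [7] gives strong convergence when $\gamma\alpha<\lambda_1$. It is also observed there that, if $\gamma f$ has a potential $h$, then (2) is the optimality condition for

$$\min_{x\in C}\ \tfrac12\langle Ax,x\rangle-h(x).\tag{3}$$

The restriction $\gamma\alpha<\lambda_1$ makes $A-\gamma f$ strongly monotone, and a corresponding assumption underlies [8,13,15]. Iiduka [5] allows nonmonotone operators, under additional assumptions on the generated sequence. Recent methods for nonconvex bilevel problems [10,11] use an objective function such as (3).

The value $\lambda_1$ can be small because of a single direction. It is therefore natural to ask whether the rest of the spectrum of $A$ can keep (1) working when neither monotonicity nor a potential is available. We will show that, for bounded iterates and with one proviso, the threshold moves to

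$$\gamma\alpha<\frac{\lambda_1+\lambda_2}{2}.\tag{4}$$

The proviso excludes oscillations of period two: we ask that $T$ be averaged or that $A+\gamma f$ be strongly monotone. The latter condition holds if $f$ is monotone, and also throughout the range of [7]. Replacing $T$ by $(I+T)/2$ secures the former without changing $C$.

Under these assumptions and the step conditions of [7], all cluster points of (1) solve (2). Uniqueness is lost in this range. For example, if $A=\operatorname{diag}(1,9)$, $\gamma f=4I$ and $C=[-1,1]^2$, then (2) has three solutions.

The main step is to show that (4) forces the existence of a substitute for the objective in (3). Condition (4) makes the projected flow of $\gamma f-A$ contract areas. We use this to construct a Lipschitz function that decreases along the flow, and whose values at the equilibria form a null set.

Area contraction is the idea behind Bendixson's criterion and the convergence theorems of Smith [12] and Li and Muldowney [6]. Those theorems concern exact orbits of $C^1$ vector fields in $\mathbb R^n$ and rely on Pugh's closing lemma. Here the flow is nonsmooth, the space may be infinite dimensional, and (1) follows the flow only with errors that need not be summable. The passage from our potential to the iteration follows Benaïm [1]. Control of the critical values is needed for arguments of this kind; see [9].

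## 2. Preliminaries

We gather here the tools for Section 3. Let $\beta\le\alpha$ be a real number such that

$$\langle f(x)-f(y),x-y\rangle\le\beta\|x-y\|^2,\qquad x,y\in H.$$

One may always take $\beta=\alpha$. Put

$$F=A-\gamma f,\qquad L=\|A\|+\gamma\alpha,\qquad d=\lambda_2-\lambda_1,\qquad m=\lambda_2-\gamma\beta,$$

$$\kappa=2m-d=\lambda_1+\lambda_2-2\gamma\beta .$$

Thus $F$ is $L$-Lipschitz.

**Lemma 2.1.** [14] *Let $a_n\ge0$ satisfy*

$$a_{n+1}\le(1-t_n)a_n+t_n(\eta+\varepsilon_n)+\sigma_n,$$

*where $t_n\in(0,1)$, $\sum t_n=\infty$, $\eta\ge0$, $\varepsilon_n\to0$ and $\sum|\sigma_n|<\infty$. Then $\limsup a_n\le\eta$.*

The usual statement has $\eta=0$. The general case follows by applying it to $(a_n-\eta)^+$.

**Lemma 2.2.** [3] *If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in C$.*

**Lemma 2.3.** *There is a unit vector $e$ such that, for all $x,y\in H$,*

$$\langle Ax,x\rangle\ge\lambda_2\|x\|^2-d\langle x,e\rangle^2,\tag{5}$$

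$$\langle Fx-Fy,x-y\rangle\ge m\|x-y\|^2-d\langle x-y,e\rangle^2.\tag{6}$$

**Proof.** If $d=0$, any unit vector satisfies (5). If $d>0$, the min–max principle shows that $\lambda_1$ is a simple eigenvalue and that the rest of the spectrum lies in $[\lambda_2,\infty)$. Take for $e$ a unit eigenvector for $\lambda_1$. Inequality (6) follows from (5). □

Let $K\subset H$ be nonempty, bounded, closed and convex. We write $P_K$ for the metric projection and $N_K$ for the normal cone.

**Lemma 2.4.** [2, Chapter III] *For each $x\in K$ there is a unique locally Lipschitz curve $y:[0,\infty)\to K$ such that $y(0)=x$ and*

$$\nu(t):=-\dot y(t)-Fy(t)\in N_K(y(t))\quad\text{for almost every }t.$$

Write $y(t)=\phi_tx$. The mappings $\phi_t$ form a semigroup, and monotonicity of $N_K$ shows that $\phi_t$ is $e^{Lt}$-Lipschitz. The function $s\mapsto\langle\nu(t),y(s)\rangle$ is maximal at $s=t$, so $\langle\nu,\dot y\rangle=0$ almost everywhere. Hence

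$$\langle Fy,\dot y\rangle=-\|\dot y\|^2,\qquad \|\dot y\|^2+\|\nu\|^2=\|Fy\|^2.\tag{7}$$

The equilibria of the flow form the set

$$\Sigma_K=\{p\in K:\ \langle Fp,x-p\rangle\ge0\text{ for all }x\in K\}.$$

**Lemma 2.5.** *Let $0<\varepsilon\le1$, $0<h_j\le\varepsilon$ and $t_j=h_0+\dots+h_{j-1}$. Suppose that points $z_j$ satisfy $\operatorname{dist}(z_j,K)\le\varepsilon$ and*

$$\|z_{j+1}-z\|^2\le\|z_j-z\|^2-2h_j\langle Fz_j,z_j-z\rangle+h_j\varepsilon,\qquad z\in K.\tag{8}$$

*Then*

$$\|z_j-\phi_{t_j}P_Kz_0\|^2\le B\varepsilon(1+t_j)e^{2Lt_j},$$

*where $B$ depends only on $F$ and $K$.*

**Proof.** Let $y(t)=\phi_tP_Kz_0$ and $y_j=y(t_j)$. By (7), $\dot y$ and $\nu$ are bounded. Since $\langle\nu,y-P_Kz_j\rangle\ge0$, we have

$$\begin{aligned}\|y_{j+1}-z_j\|^2-\|y_j-z_j\|^2&=-2\int_{t_j}^{t_{j+1}}\langle Fy+\nu,y-z_j\rangle\,dt\\&\le-2h_j\langle Fy_j,y_j-z_j\rangle+Bh_j\varepsilon .\end{aligned}$$

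Add (8) with $z=y_{j+1}$ and use $\|y_{j+1}-y_j\|\le Bh_j$. This gives

$$\|z_{j+1}-y_{j+1}\|^2\le(1+2Lh_j)\|z_j-y_j\|^2+Bh_j\varepsilon,$$

and the assertion follows by induction. □

For a Lipschitz path $c$ in $H$ and a Lipschitz mapping $X:[0,1]^2\to H$, define

$$W(c)=\int\langle Fc(s),\dot c(s)\rangle\,ds,\qquad |X|=\int_{[0,1]^2}\|\partial_1X\wedge\partial_2X\|,$$

where $\|a\wedge b\|^2=\|a\|^2\|b\|^2-\langle a,b\rangle^2$. Thus $W(c)$ is the work of $F$ along $c$, and $|X|$ is the area of $X$. We write $\partial X$ for the positively oriented boundary path. An integration by parts shows that $W(c_k)\to W(c)$ if $c_k\to c$ uniformly with bounded Lipschitz constants.

**Lemma 2.6.** *For every Lipschitz mapping $X:[0,1]^2\to H$ and every $h>0$,*

$$|W(\partial X)|\le2L|X|,\qquad |P_K\circ(I-hF)\circ X|\le(1-\kappa h+L^2h^2)|X|.$$

**Proof.** Lipschitz mappings of the square into $H$ are differentiable almost everywhere. Consider a point where both $X$ and $F\circ X$ are differentiable, and let $Y$ be the range of $DX$ there. Difference quotients show that $D(F\circ X)=G\,DX$ for a linear mapping $G:Y\to H$ with

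$$\|G\|\le L,\qquad \langle Gu,u\rangle\ge m\|u\|^2-d\langle u,e\rangle^2\quad(u\in Y).$$

Green's formula for Lipschitz functions, applied to the coordinates in an orthonormal basis, gives

$$W(\partial X)=\int_{[0,1]^2}\big(\langle G\partial_1X,\partial_2X\rangle-\langle G\partial_2X,\partial_1X\rangle\big).$$

The integrand is an alternating form in $\partial_1X,\partial_2X$. Its absolute value is therefore at most $2L\|\partial_1X\wedge\partial_2X\|$, which proves the first inequality.

If $\dim Y\le1$, the area elements of $X$ and $(I-hF)\circ X$ both vanish. Otherwise let $u_1,u_2$ be an orthonormal basis of $Y$. The ratio of the area elements is

$$\begin{aligned}\|(u_1-hGu_1)\wedge(u_2-hGu_2)\|&\le\tfrac12\sum_{i=1}^2\|u_i-hGu_i\|^2\\&\le1-h(2m-d)+L^2h^2,\end{aligned}$$

because $\langle u_1,e\rangle^2+\langle u_2,e\rangle^2\le1$. The same factorization of derivatives shows that the nonexpansive mapping $P_K$ does not increase the area element. □

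The last lemma will be needed only when $T$ is not averaged.

**Lemma 2.7.** *Given $R,\eta>0$, there is an integer $N$ with the following property. If $\operatorname{dist}(y,C)\le R$ and $w_j=T^{j+2}y-T^jy$, then*

$$\frac1N\sum_{j=1}^N\langle w_j,e\rangle^2\le\frac12\|w_0\|^2+\eta .$$

**Proof.** After a translation we may assume that $T0=0$ and $\|y\|\le R$. Put $y_n=T^ny$ and fix an integer $M\ge1$. For $0\le i,j\le M+1$, define matrices by

$$\Gamma_n(i,j)=\langle y_{n+i},y_{n+j}\rangle,\qquad \Theta_n(i,j)=\langle y_n,y_{n+|i-j|}\rangle,$$

and let $\varepsilon_n=\|\Gamma_n-\Theta_n\|$ in the operator norm.

The sequences $\|y_n\|$ and $\|y_n-y_{n+j}\|$ are nonincreasing in $n$. By polarization, $n\mapsto\langle y_n,y_{n+j}\rangle$ has total variation at most $3R^2$. Hence $\sum_n\varepsilon_n$ is bounded by a constant depending only on $M$ and $R$.

We have $0\le\Gamma_n\le\Theta_n+\varepsilon_nI\le\Gamma_n+2\varepsilon_nI$. By the Carathéodory–Toeplitz theorem [4], the positive semidefinite Toeplitz matrix $\Theta_n+\varepsilon_nI$ has entries $\int\cos((i-j)\theta)\,d\mu(\theta)$ for some positive measure $\mu$. It follows that

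$$\int d\mu\le R^2+\varepsilon_n,\qquad \int4\sin^2\theta\,d\mu\le\|w_n\|^2+4\varepsilon_n .$$

Let $c_0,\dots,c_{M-1}$ be real with $\sum c_j^2=1$. Then

$$\Big|\sum_jc_j\exp(\mathrm ij\theta)\Big|^2\le\max_\psi\sum_{j=0}^{M-1}\cos^2(j\theta+\psi)\le\frac M2+\frac1{2|\sin\theta|}.$$

Consequently,

$$\begin{aligned}\Big\|\sum_jc_jw_{n+j}\Big\|^2&\le\int4\sin^2\theta\,\Big|\sum_jc_j\exp(\mathrm ij\theta)\Big|^2d\mu\\&\le\frac M2\|w_n\|^2+2R^2+(2M+2)\varepsilon_n .\end{aligned}$$

Taking $c_j$ proportional to $\langle w_{n+j},e\rangle$, we obtain the same bound for $\sum_{j=0}^{M-1}\langle w_{n+j},e\rangle^2$.

Let $N$ be a multiple of $M$. Sum over $n=1,M+1,\dots,N-M+1$ and use $\|w_n\|\le\|w_0\|$. The average in the statement is then at most

$$\tfrac12\|w_0\|^2+\frac{2R^2}{M}+\frac{B(M,R)}{N}.$$

Choose first $M$ and then $N$ large. □

**Notation.** The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence. Cluster points are strong unless stated otherwise. The letter $B$ stands for positive constants that may change from line to line. The segment from $x$ to $y$, regarded as a path, is $[x,y]$.

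## 3. The iterative method below the mean of two eigenvalues

Until Example 3.6, we assume that

$$\gamma\beta<\frac{\lambda_1+\lambda_2}{2}.\tag{9}$$

This follows from (4). It says that $\kappa>0$, and it implies $m>0$.

If $p$ and $q$ both solve (2), or both belong to $\Sigma_K$, then $\langle Fp-Fq,p-q\rangle\le0$. By (6),

$$m\|p-q\|^2\le d\langle p-q,e\rangle^2.\tag{10}$$

We begin with the flow $\phi_t$ on a nonempty bounded closed convex set $K$. The work along a closed path decays when the path is carried by the flow.

**Proposition 3.1.** *Let $t\ge0$.*

(i) *If $X:[0,1]^2\to K$ is Lipschitz, then $|W(\phi_t\circ\partial X)|\le2Le^{-\kappa t}|X|$.*

(ii) *If $c$ is a closed Lipschitz path in $K$ of length $l$, then $|W(\phi_t\circ c)|\le2Le^{-\kappa t}l^2$.*

**Proof.** Put $\Pi_h=P_K(I-hF)$. Orbits of $\Pi_h$ in $K$ satisfy the hypotheses of Lemma 2.5 with $h_j=h$ and $\varepsilon=Bh$. Hence $\Pi_{t/n}^n\to\phi_t$ uniformly on $K$. These mappings are $e^{Lt}$-Lipschitz, and Lemma 2.6 gives

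$$|W(\Pi_{t/n}^n\circ\partial X)|\le2L\Big(1-\frac{\kappa t}{n}+\frac{L^2t^2}{n^2}\Big)^n|X|.$$

Letting $n\to\infty$ proves (i).

For (ii), parametrize $c$ on $[0,1]$ and apply (i) to the cone $X(r,s)=c(0)+s(c(r)-c(0))$. Its area is at most $l^2$, and its boundary consists of $c$, up to orientation, and constant paths. □

For $x\in K$, put

$$D_t(x)=\int_0^t\Big\|\frac{d}{ds}\phi_sx\Big\|^2ds .$$

By (7), the work along the orbit from $x$ to $\phi_tx$ is $-D_t(x)$. For $t>0$, we have $D_t(x)=0$ exactly when $x\in\Sigma_K$.

The first main theorem supplies the potential.

**Theorem 3.2.** *Under (9), there is a Lipschitz function $V:K\to\mathbb R$ such that:*

(i) *$V(\phi_tx)=V(x)-D_t(x)$ for all $x\in K$ and $t\ge0$;*

(ii) *$|V(p)-V(q)|\le B\|p-q\|^2$ for all $p,q\in\Sigma_K$;*

(iii) *$V(\Sigma_K)$ has Lebesgue measure zero.*

*If $\gamma f=h'$, then $V$ can be taken to be the objective in (3).*

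**Proof.** For $x,y\in K$ and integers $k\ge0$, define

$$W_k(x,y)=-D_k(x)+W(\phi_k\circ[x,y])+D_k(y).$$

This is the work along the path that follows the orbit of $x$ for time $k$, crosses the transported segment, and returns to $y$ along the orbit of $y$.

The strip $X(r,s)=\phi_s(x+r(y-x))$, $0\le r,s\le1$, is Lipschitz. It satisfies $\|\partial_rX\|\le e^L\|x-y\|$ and $\|\partial_sX\|\le B$, so $|X|\le B\|x-y\|$. Moreover,

$$W_k(x,y)-W_{k+1}(x,y)=W(\phi_k\circ\partial X).$$

By Proposition 3.1(i), this difference is at most $Be^{-\kappa k}\|x-y\|$ in absolute value. Since $|W_0(x,y)|\le B\|x-y\|$, the limit $W_\infty=\lim W_k$ exists and

$$|W_\infty(x,y)|\le B\|x-y\|.$$

The sum $W_k(x,y)+W_k(y,z)+W_k(z,x)$ is the work along the image of a closed triangle under $\phi_k$. It tends to zero by Proposition 3.1(ii). Also $W_k(x,y)=-W_k(y,x)$. Fix $z\in K$ and put $V(x)=W_\infty(z,x)$. Then

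$$V(y)-V(x)=W_\infty(x,y),$$

and $V$ is Lipschitz.

To prove (i), take $y=\phi_tx$. Apply Proposition 3.1(ii) to the orbit from $x$ to $y$, closed by the segment $[y,x]$. We obtain, as $k\to\infty$,

$$W(\phi_k\circ[x,y])=-\big(D_{k+t}(x)-D_k(x)\big)+o(1).$$

Since $D_k(y)=D_{k+t}(x)-D_t(x)$, it follows that $W_k(x,y)\to-D_t(x)$.

To prove (ii), let $p,q\in\Sigma_K$. From $\langle Fp,q-p\rangle\ge0$ and $\langle Fq,p-q\rangle\ge0$, we get

$$|W_0(p,q)|\le\tfrac L2\|p-q\|^2.$$

Both points are equilibria, so $[p,q]$ followed by the reverse of $\phi_1\circ[p,q]$ is a closed path $c$. Its length is at most $(1+e^L)\|p-q\|$. Hence

$$|W_k(p,q)-W_{k+1}(p,q)|=|W(\phi_k\circ c)|\le Be^{-\kappa k}\|p-q\|^2 .$$

Summation over $k$ gives (ii).

By (ii) and (10), $|V(p)-V(q)|\le B\langle p-q,e\rangle^2$ on $\Sigma_K$. Divide a bounded interval containing $\{\langle p,e\rangle:p\in K\}$ into $N$ equal parts. This covers $V(\Sigma_K)$ by $N$ intervals of length at most $BN^{-2}$, which proves (iii).

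Finally, if $\gamma f=h'$, then $F$ is the gradient of the objective in (3). Every $W_k(x,y)$ is then the increment of that objective from $x$ to $y$. □

We now turn to (1), with $x_0\in H$ and $\alpha_n\in(0,1)$. The step conditions of [7] are:

(C1) $\alpha_n\to0$;

(C2) $\sum\alpha_n=\infty$;

(C3) $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$.

Recall that $T$ is *averaged* if $T=(1-\sigma)I+\sigma S$ with $S$ nonexpansive and $0<\sigma<1$.

Boundedness of $\{x_n\}$ has to be assumed, as the choice $T=I$, $f=\alpha I$ shows when $\gamma\alpha>\lambda_1$. Under (C1) it is automatic in two cases:

- If $T$ has bounded range, then $\|x_{n+1}\|\le B+\alpha_n\gamma\alpha\|x_n\|$.
- If $\gamma\|f(x)\|\le a\|x\|+B$ with $a<\lambda_1$, for instance if $f$ is bounded, then for $z\in C$ and large $n$,
$$\|x_{n+1}-z\|\le(1-(\lambda_1-a)\alpha_n)\|x_n-z\|+B\alpha_n .$$

For a bounded sequence of iterates we write

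$$x_{n+1}=Tx_n-\alpha_ng_n,\qquad g_n=ATx_n-\gamma f(x_n).$$

The sequence $\{g_n\}$ is bounded, so (C1) gives

$$x_{n+j}-T^jx_n\to0\quad(n\to\infty)\qquad\text{for each fixed }j.\tag{11}$$

The second main theorem concerns the iterates.

**Theorem 3.3.** *Assume (9), (C1) and (C2), and let the sequence (1) be bounded. Suppose that $T$ is averaged or, more generally, that $x_n-Tx_n\to0$. Then $\{x_n\}$ is relatively compact, and all its cluster points solve (2). They form a single point or a Lipschitz arc. In particular, $\{x_n\}$ converges strongly if the solution set of (2) contains no arc.*

**Proof.** Suppose first that $T$ is averaged. There is $a>0$ such that

$$\|Tx-z\|^2\le\|x-z\|^2-a\|x-Tx\|^2,\qquad x\in H,\ z\in C.$$

As $\|T^{j+1}x-T^jx\|$ is nonincreasing in $j$, its square is at most $\|x-z\|^2/(a(j+1))$. By (11), $\limsup_n\|x_n-Tx_n\|^2\le B/(j+1)$ for every $j$. Thus $x_n-Tx_n\to0$ in either case, and also $x_{n+1}-x_n\to0$.

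Choose $R>\sup\|x_n\|$, and let $K=\{x\in C:\|x\|\le R\}$. By Lemma 2.2, all weak cluster points lie in $K$; in particular, $K\neq\emptyset$. Expanding $\|Tx_n-z-\alpha_ng_n\|^2$ gives

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\alpha_n\langle Fx_n,x_n-z\rangle+\alpha_n\varepsilon_n,\qquad z\in K,\tag{12}$$

where $\varepsilon_n=B(\alpha_n+\|x_n-Tx_n\|)\to0$. Put $\tau_n=\alpha_0+\dots+\alpha_{n-1}$.

We first prove relative compactness. Say that a subsequence has *type* $(y,\delta)$ if $x_{n_k}\rightharpoonup y$ and $\|x_{n_k}-y\|^2\to\delta$. In that case

$$\|x_{n_k}-z\|^2\to\delta+\|y-z\|^2,\qquad z\in H.$$

Let $\delta^*$ be the supremum of the numbers $\delta$ that occur. We must show that $\delta^*=0$.

Fix $s\in(0,1)$ and a subsequence $\{x_{n_k}\}$ of type $(y,\delta)$ with $\delta\ge\delta^*-s^2$. For large $k$, let $i_k$ be the largest index with $\tau_{n_k}-\tau_{i_k}\ge s$. Then $i_k\to\infty$ and $\tau_{n_k}-\tau_{i_k}\to s$. Passing to a subsequence, assume that $\{x_{i_k}\}$ has type $(y',\delta')$.

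Let $j_k\in[i_k,n_k)$ minimize $\langle Fx_j,x_j-y'\rangle$. Passing to a further subsequence, assume that these minima tend to a number $\zeta$ and that $\{x_{j_k}\}$ has type $(y'',\delta'')$.

Sum (12) over $[i_k,n_k)$ and over $[i_k,j_k)$ with $z=y'$, and over $[j_k,n_k)$ with $z=y''$. In the limit,

$$\delta\le\delta'-2s\zeta,\qquad \delta''+\|y''-y'\|^2\le\delta'+Bs,\qquad \delta\le\delta''+Bs .$$

Here and below $B$ does not depend on $s$. Since $\delta'\le\delta^*\le\delta+s^2$, we deduce that

$$\zeta\le s/2,\qquad \|y''-y'\|^2\le Bs,\qquad \delta''\ge\delta^*-Bs .$$

On the other hand,

$$\langle Fx_j,x_j-y'\rangle=\langle Fx_j-Fy'',x_j-y''\rangle+\langle Fy'',x_j-y''\rangle+\langle Fx_j,y''-y'\rangle .$$

Take $j=j_k$ and use (6) and $x_{j_k}\rightharpoonup y''$. This gives $\zeta\ge m\delta''-B\|y''-y'\|$. Therefore $m\delta^*\le B\sqrt s$, and $\delta^*=0$.

Next we identify the cluster points. Their set $\Omega$ is a compact subset of $K$, and $p_n=P_Kx_n$ satisfies $x_n-p_n\to0$. Let $V$ be given by Theorem 3.2, and put $v_n=V(p_n)$. Denote by $n^+$ the least index with $\tau_{n^+}\ge\tau_n+1$. By (12) and Lemma 2.5,

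$$\max_{n\le j\le n^+}\|p_j-\phi_{\tau_j-\tau_n}p_n\|\to0 .$$

Since $\tau_{n^+}-\tau_n\to1$, Theorem 3.2(i) yields

$$\max_{n\le j\le n^+}v_j\le v_n+o(1),\qquad v_{n^+}=v_n-D_1(p_n)+o(1).\tag{13}$$

Take any $b>\liminf v_n$ with $b\notin V(\Sigma_K)$. The function $D_1=V-V\circ\phi_1$ is continuous, and $|V-b|+D_1$ is positive on $\Omega$. Hence $|v_n-b|+D_1(p_n)$ is bounded away from zero for large $n$. If $n$ is large and $v_n\le b$, then

$$v_{n^+}=b-\big(|v_n-b|+D_1(p_n)\big)+o(1)\le b .$$

Iterating this and using the first part of (13), we get $\limsup v_n\le b$. By Theorem 3.2(iii), $b$ can be taken arbitrarily close to $\liminf v_n$. Thus $\{v_n\}$ converges.

The second part of (13) now gives $D_1(p_n)\to0$, so $\Omega\subset\Sigma_K$. Every $p\in\Omega$ has norm less than $R$. By convexity of $C$, the inequality defining $\Sigma_K$ therefore extends to all $x\in C$, and $p$ solves (2).

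Finally, $\Omega$ is connected because $x_{n+1}-x_n\to0$. By (10), the functional $\langle\cdot,e\rangle$ is a bi-Lipschitz mapping of $\Omega$ onto a compact interval. □

Arcs of solutions are exceptional in the following sense.

**Corollary 3.4.** *Assume (9). There is a countable set $Z\subset\mathbb R$, depending only on $A$, $\gamma$, $f$ and $C$, with the following property. If $b\notin Z$, then every sequence generated by (1) with $f+be$ in place of $f$, and satisfying the hypotheses of Theorem 3.3, converges strongly.*

**Proof.** By (6), the Lipschitz operator $F_1x=Fx+d\langle x,e\rangle e$ is strongly monotone. For $s\in\mathbb R$, let $r(s)$ be the unique solution of the variational inequality on $C$ for $F_1-se$. Put $\psi(s)=s-d\langle r(s),e\rangle$.

If $p$ solves (2) for $f+be$, then $p=r(s)$ with $s=\gamma b+d\langle p,e\rangle$. Hence $\psi(s)=\gamma b$. By (10), an arc of such solutions produces a nondegenerate interval on which $\psi=\gamma b$. These intervals are disjoint for different $b$, so only countably many $b$ admit one. □

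We next allow an arbitrary nonexpansive mapping $T$.

**Theorem 3.5.** *Assume (4) and (C1)–(C3), and let the sequence (1) be bounded. Then $x_{n+2}-x_n\to0$. If, in addition, $A+\gamma f$ is strongly monotone, then $x_n-Tx_n\to0$, and all conclusions of Theorem 3.3 hold.*

**Proof.** We write $\rho_n$ for any sequence that is the sum of an $o(\alpha_n)$ sequence and an absolutely summable one. By (C1) and (C3), this class is invariant under shifts and contains $\alpha_n^2$ and $\alpha_{n+j}-\alpha_n$ for each fixed $j$. With (C2), it also follows that $\sum_i\alpha_{j+iN}=\infty$ for all $j\ge0$ and $N\ge1$.

For $k\in\{1,2\}$, put

$$u_n=x_{n+k}-x_n,\qquad \tilde u_n=Tx_{n+k}-Tx_n .$$

Then $\|\tilde u_n\|\le\|u_n\|$ and

$$u_{n+1}=\tilde u_n-\alpha_n(g_{n+k}-g_n)-(\alpha_{n+k}-\alpha_n)g_{n+k}.$$

Hence $u_{n+1}-\tilde u_n\to0$ and

$$\|u_{n+1}\|^2\le\|\tilde u_n\|^2-2\alpha_n\big\langle A\tilde u_n-\gamma(f(x_{n+k})-f(x_n)),\,\tilde u_n\big\rangle+\rho_n .\tag{14}$$

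Take $k=2$ first. Put $a_n=\|u_n\|^2$, $m_0=\lambda_2-\gamma\alpha$ and $\kappa_0=2m_0-d$. By (4), $\kappa_0>0$. For large $n$, (5) and (14) give

$$a_{n+1}\le(1-2m_0\alpha_n)a_n+2d\alpha_n\langle u_{n+1},e\rangle^2+\rho_n .$$

Fix $\eta>0$, and choose $N$ from Lemma 2.7 for some $R>\sup\operatorname{dist}(x_n,C)$. Iterating $N$ times, we obtain

$$a_{n+N}\le(1-2Nm_0\alpha_n)a_n+2d\alpha_n\sum_{j=1}^N\langle u_{n+j},e\rangle^2+\rho_n .$$

By (11) and Lemma 2.7 with $y=x_n$, the sum is at most $N(a_n/2+\eta)+o(1)$. Therefore

$$a_{n+N}\le(1-N\kappa_0\alpha_n)a_n+2dN\eta\,\alpha_n+\rho_n .$$

Apply Lemma 2.1 on each residue class modulo $N$. This gives $\limsup a_n\le2d\eta/\kappa_0$. Since $\eta$ is arbitrary, $x_{n+2}-x_n\to0$.

Now take $k=1$. What we have just proved says that $u_{n+1}+u_n\to0$, so $\tilde u_n+u_n\to0$. If $A+\gamma f$ is strongly monotone with coefficient $m_1>0$, then (14) becomes

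$$\begin{aligned}\|u_{n+1}\|^2&\le\|u_n\|^2-2\alpha_n\big\langle(A+\gamma f)x_{n+1}-(A+\gamma f)x_n,\,u_n\big\rangle+\rho_n\\&\le(1-2m_1\alpha_n)\|u_n\|^2+\rho_n .\end{aligned}$$

Lemma 2.1 yields $u_n\to0$, and (11) gives $x_n-Tx_n\to0$. □

When $\gamma\alpha<\lambda_1$, the iterates are bounded and both $A+\gamma f$ and $A-\gamma f$ are strongly monotone. Theorem 3.5 then reduces to [7, Theorem 3.4].

The following examples apply to every operator $A$ under consideration. They specify the product $\gamma f$; a large value of $\gamma$ makes $f$ a contraction. We assume (C1)–(C3) and $\alpha_n\le\|A\|^{-1}$. In each example $T$ has compact range, so the iterates are bounded and, by (11), relatively compact.

Choose a plane $Y\subset H$. Let $\mu_1\le\mu_2$ be the eigenvalues of $A_Y=P_YA|_Y$, and put $\bar\mu=(\mu_1+\mu_2)/2$. The plane can be chosen so that $\mu_1,\mu_2$ are arbitrarily close to $\lambda_1,\lambda_2$. Let $U$ be the closed unit disc of $Y$, take $x_0\in Y\setminus\{0\}$, and write $y_n=P_Yx_n$.

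**Example 3.6.** *The constant in (9) cannot be increased in Theorem 3.3, even when $T$ is a projection.*

Let $J$ be the rotation of $Y$ through $\pi/2$. Take

$$T=P_U,\qquad \gamma f=(aI+\omega J)P_Y,\qquad a\ge\bar\mu,\quad \omega>(\mu_2-\mu_1)/2 .$$

Here $\gamma\beta=a$ and $\gamma\alpha=(a^2+\omega^2)^{1/2}$. The operator $G=aI+\omega J-A_Y$ has nonreal eigenvalues with nonnegative real part. A solution $p$ of (2) satisfies $Gp=sp$ for some $s\ge0$, so the only solution is $0$.

If $y_n\in U$, then $y_{n+1}=(I+\alpha_nG)y_n$. In a suitable fixed norm on $Y$, the operator $G$ acts as multiplication by one of its eigenvalues, and this step does not decrease that norm. If $y_n\notin U$, then

$$\|y_{n+1}\|\ge\langle y_{n+1},Tx_n\rangle\ge1-\alpha_n\|A\|+\alpha_na\ge\min\{1,a/\|A\|\}.$$

Hence $\inf\|y_n\|>0$, and no cluster point solves (2).

**Example 3.7.** *The constant in (4) cannot be increased in Theorem 3.5, even when $f$ is a positive multiple of the identity.*

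Let $\gamma f=aI$ with $a>\bar\mu$. Choose an integer $N\ge3$ with $a\cos(\pi/N)>\bar\mu$, and let $Q$ be the rotation of $Y$ through $\pi/N$. Take $T=QP_U$, so that $C=\{0\}$. If $y_n\ne0$, then $\langle y_{n+1},Tx_n\rangle>0$. Thus $y_n\ne0$ for all $n$.

Suppose that $x_n\to0$. For large $n$ we have $y_{n+1}=(Q+\alpha_n(aI-A_YQ))y_n$. Since $Q^N=-I$ and $\sum_{j=1}^NQ^{-j}A_YQ^j=N\bar\mu I$, it follows that

$$y_{n+N}=-\big(I+N\alpha_n(aQ^{-1}-\bar\mu I)+O(|\rho_n|)\big)y_n,$$

with $\rho_n$ as in the proof of Theorem 3.5. Therefore

$$\log\|y_{n+N}\|\ge\log\|y_n\|+N\big(a\cos(\pi/N)-\bar\mu\big)\alpha_n-|\rho_n| .$$

Summing along a residue class gives $\|y_n\|\to\infty$ on that class, a contradiction. So some cluster point lies outside $C$.

**Example 3.8.** *For $\gamma\alpha>\lambda_1$, the additional hypothesis in Theorem 3.5 cannot be omitted.*

Let $a>\lambda_1$, and choose a unit vector $u$ with $\langle Au,u\rangle\le a$. Take

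$$\gamma f=-aI,\qquad T=-P_{[-u,u]},\qquad x_0=u .$$

Then $C=\{0\}$. The numbers $t_n=\langle x_n,u\rangle$ satisfy

$$|t_{n+1}|=(1-\alpha_n\langle Au,u\rangle)\min\{1,|t_n|\}+\alpha_na|t_n|\ge\min\{1,|t_n|\}.$$

Thus $|t_n|\ge1$ for all $n$, and no cluster point lies in $C$.

**Remark 3.9.** One related constant is not determined here. Suppose that $T$ is restricted to averaged mappings and that $f$ is measured by $\alpha$ instead of $\beta$. Theorem 3.3 and Example 3.6 place the best threshold for $\gamma\alpha$ between

$$\frac{\lambda_1+\lambda_2}{2}\qquad\text{and}\qquad\Big(\frac{\lambda_1^2+\lambda_2^2}{2}\Big)^{1/2}.$$

These two numbers differ by a factor less than $\sqrt2$.

## References

[1] M. Benaïm, Dynamics of stochastic approximation algorithms, in: Séminaire de Probabilités XXXIII, Lecture Notes in Math., vol. 1709, Springer, 1999, pp. 1–68.

[2] H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

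[3] K. Goebel, W.A. Kirk, Topics in Metric Fixed Point Theory, Cambridge Univ. Press, 1990.

[4] U. Grenander, G. Szegő, Toeplitz Forms and Their Applications, Univ. of California Press, 1958.

[5] H. Iiduka, Fixed point optimization algorithm and its application to power control in CDMA data networks, Math. Program. 133 (2012) 227–242.

[6] M.Y. Li, J.S. Muldowney, On R.A. Smith's autonomous convergence theorem, Rocky Mountain J. Math. 25 (1995) 365–379.

[7] G. Marino, H.K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 318 (2006) 43–52.

[8] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

[9] R. Ríos-Zertuche, Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, arXiv:2007.11699.

[10] S. Samadi, D. Burbano, F. Yousefian, On iteratively regularized first-order methods for simple bilevel optimization, arXiv:2504.08079.

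[11] J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari, On the complexity of finding stationary points in nonconvex simple bilevel optimization, arXiv:2507.23155.

[12] R.A. Smith, Some applications of Hausdorff dimension inequalities for ordinary differential equations, Proc. Roy. Soc. Edinburgh Sect. A 104 (1986) 235–259.

[13] M. Tian, A general iterative algorithm for nonexpansive mappings in Hilbert spaces, Nonlinear Anal. 73 (2010) 689–694.

[14] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240–256.

[15] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: D. Butnariu, Y. Censor, S. Reich (Eds.), Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 473–504.
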